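\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\KK}{\mathbb K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Monotone mean-field FBSDEs with jumps: existence beyond small interaction and a sharp threshold for the noise coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}

We study fully coupled mean-field forward-backward stochastic differential equations with jumps whose coefficients are Lipschitz and monotone when the mean-field argument is frozen. Li and Min proved well-posedness when the Lipschitz constants in the mean-field argument are dominated by the monotonicity constants. We show that, for existence, only one Lipschitz constant has to be dominated: that of the diffusion and jump coefficients with respect to the mean field of the martingale integrands. The rest of the interaction may be merely continuous, provided the growth rate of the interaction at infinity is dominated by the monotonicity constants. Bounded and sublinear interactions of any size have growth rate zero. The solution set is compact, but uniqueness can fail. The one remaining Lipschitz bound is sharp. Arbitrarily close to it, and on every time interval, there is an equation with smooth bounded interaction that has no solution. We also treat law-dependent coefficients with infinite jump activity, and linear interactions.

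\medskip
\noindent{\bf AMS Subject classification:} 60H10; 60H30; 47H08

\noindent{\bf Keywords:} Mean-field forward-backward stochastic differential equation with jumps; monotonicity conditions; measure of noncompactness; averaging; non-existence.

\section{Introduction}

A fully coupled forward-backward stochastic differential equation (FBSDE, for short) with Lipschitz coefficients may have no solution on a given time interval, as Antonelli \cite{A} observed. Global results therefore rest on additional structure. Ma, Protter and Yong \cite{MPY} used non-degeneracy of the noise. Hu and Peng \cite{HP} and Peng and Wu \cite{PW} used monotonicity and a continuation argument, which allows degenerate noise and random coefficients.

Both approaches have been carried over to mean-field equations. Carmona and Delarue \cite{CD1} obtained existence by freezing the law and applying Schauder's theorem. They need no monotonicity, but work with deterministic coefficients and a bounded, uniformly elliptic diffusion coefficient that does not depend on $z$. In \cite{CD2} they used the same strategy for Pontryagin systems of convex mean field games. The monotone theory was developed by Bensoussan, Yam and Zhang \cite{BYZ}, Ahuja, Ren and Yang \cite{ARY}, Reisinger, Stockinger and Zhang \cite{RSZ}, Tian and Yu \cite{TY}, and Bensoussan, Huang, Tang and Yam \cite{BHTY}, among others.

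For equations with jumps, Li and Min \cite{LM} considered
\begin{equation}\label{eq:kernel}
\left\{
\begin{aligned}
dx_t&=\int_E\E'\big[\mathsf b(t,\theta_t(e),\theta_t'(e))\big]\lambda(de)\,dt
+\int_E\E'\big[\mathsf s(t,\theta_t(e),\theta_t'(e))\big]\lambda(de)\,dB_t\\
&\quad+\int_E\E'\big[\mathsf h(t,\theta_{t-}(e),\theta_{t-}'(e),e)\big]\widetilde\mu(dt,de),\\
-dy_t&=\int_E\E'\big[\mathsf f(t,\theta_t(e),\theta_t'(e))\big]\lambda(de)\,dt-z_t\,dB_t-\int_Ek_t(e)\widetilde\mu(dt,de),\\
x_0&=a,\qquad y_T=\E'[\mathsf g(x_T,x_T')].
\end{aligned}
\right.
\end{equation}
Here $\theta_t(e)=(x_t,y_t,z_t,k_t(e))$, $\theta_{t-}(e)=(x_{t-},y_{t-},z_t,k_t(e))$, a prime denotes an independent copy, and $C_0=\lambda(E)<\infty$. For a fixed primed argument, the coefficients are monotone relative to a matrix $G$, with constants $\beta_1$ in $x$, $\beta_2$ in $(y,z)$, $\beta_3$ in $k$, and $\mu_1$ at the terminal time. Let $L_A$ and $L_g$ be the Lipschitz constants of the running and terminal coefficients in the primed argument. Theorem 3.1 of \cite{LM} gives a unique solution if
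\begin{equation}\label{eq:LM}
\beta_1\ge C_0L_A,\qquad \beta_2\ge C_0L_A,\qquad \beta_3\ge L_A,\qquad \mu_1>|G|L_g,
\end{equation}
where either the first inequality, or both the second and the third, are strict. The closest later work we know is that of Feng and Garry \cite{FG}. They allow infinite activity and Lipschitz dependence on the law of $(x,y,z,k)$, and assume that the coefficients are monotone jointly in the state and its law. Their Corollary 3.6 admits further interactions whose Lipschitz constant is below the dissipativity margin. In both papers the interaction must leave the whole system monotone.

Our aim is to find out how much of this restriction is needed for existence. We keep the Lipschitz and monotonicity conditions in the unprimed argument, and prove the following.

\begin{itemize}
\item In \eqref{eq:LM}, the Lipschitz constants $L_A,L_g$ can be replaced by the \emph{growth rates} of the interaction at infinity, provided that
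\begin{equation}\label{eq:thr}
\beta_2\ge C_0\ell,\qquad \beta_3\ge\ell .
\end{equation}
Here $\ell$ is the Lipschitz constant of $(G\mathsf s,G\mathsf h)$ in $(z',k')$ alone, and \eqref{eq:thr} is required to be strict in the second of the two cases above. All other mean-field dependence need only be continuous. The conclusion is that the solution set is nonempty and compact (see Theorem \ref{th:kernel}). For bounded or sublinear interactions the growth rates are zero, so \eqref{eq:thr} is the only smallness condition left.
\item Neither inequality in \eqref{eq:thr} can be relaxed. If one of them fails by an arbitrarily small amount, an equation with smooth bounded deterministic interaction can have no solution, however short the time interval is (see Theorem \ref{th:sharp}).
\end{itemize}
The first statement follows from a theorem for coefficients that are operators on random variables (see Theorem \ref{th:main}). That theorem allows any $\sigma$-finite $\lambda$, and contains the existence and uniqueness statements of \cite{LM} and \cite{FG}. Once joint monotonicity is given up, uniqueness is false in general (see Example \ref{ex:1}), and a growth restriction is necessary (see Example \ref{ex:2}).

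As in \cite{CD1}, we freeze the mean field and look for a fixed point. The difficulty is that the resulting map need not be compact. The law of $(z_t,k_t)$ has no a priori regularity in $t$, and stochastic integration does not damp oscillations in time. We compare a sequence of frozen equations with one \emph{averaged} equation, which is again monotone. Oscillations of the drifts are removed by a corrector, whatever their size. Oscillations of the noise coefficients survive, but under \eqref{eq:thr} they are reduced by a fixed factor. The map therefore contracts a measure of noncompactness, and Darbo's theorem \cite{Da} applies.

Several ingredients are classical. Splitting an operator into a monotone and a compact dependence goes back to Browder and to Leray and Lions \cite{LL}. The corrector is the usual one of averaging theory, and the counterexample is modelled on chattering in non-convex control problems. The theory of the frozen equation is an adaptation of \cite{PW,RSZ,Y}.

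Section 2 fixes the notation and recalls two tools. Section 3 contains the existence theorems, and Section 4 treats the dependence of the solution set on parameters. The counterexample is in Section 5, and two applications are in Section 6. The Appendix proves the estimates for the frozen equation.

\section{Preliminaries}

Fix $T>0$. Let $(\Omega,\mathcal F,P)$ be a complete probability space, with $\mathcal F$ countably generated up to null sets. It carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$ on $[0,T]\times E$, $E=\R^l\setminus\{0\}$, with compensator $dt\,\lambda(de)$. The measure $\lambda$ is $\sigma$-finite, and $\widetilde\mu$ is the compensated measure. The filtration $(\mathcal F_t)$ is the usual augmentation of the one generated by $B$, $\mu$ and an independent initial $\sigma$-field. It has the martingale representation property.

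Put $\KK^p=\R^{p\times d}\times L^2(\lambda;\R^p)$. For $\zeta=(z,k)$ with values in $\KK^p$ we write
$$\zeta_t\,dM_t=z_t\,dB_t+\int_Ek_t(e)\widetilde\mu(dt,de).$$
The unknown $\theta=(x,y,\zeta)$ and the coefficient $F=(f,b,\Sigma)$, where $\Sigma=(\sigma,h)$, take values in
$$V=\R^n\times\R^m\times\KK^m\quad\text{and}\quad W=\R^m\times\R^n\times\KK^n,$$
respectively. For a separable Hilbert space $U$ we use the following separable Hilbert spaces.

\smallskip
$\bullet$ $\LL(U)=L^2(\Omega,\mathcal F;U)$ and $\LL_t(U)=L^2(\Omega,\mathcal F_t;U)$. Their inner product and norm, which include the expectation, are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

$\bullet$ $\cH(U)$ is the space of $u\in L^2(0,T;\LL(U))$ with $u_t\in\LL_t(U)$ for a.e.\ $t$, with norm $\|\cdot\|_{\cH}$. Each element has a predictable version, which is the one used in stochastic integrals. We therefore omit left limits.

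\smallskip
For $w>0$ and $\zeta=(z,k)$ put $\|\zeta\|_w^2=w\|z\|^2+\|k\|^2$, and let $\|\cdot\|_{\cH,w}$ be the corresponding norm of processes. Then $|\langle\zeta,\bar\zeta\rangle|\le\|\zeta\|_{1/w}\|\bar\zeta\|_w$. Fix an $m\times n$ matrix $G$, with operator norm $|G|$, and set
$$[F,\theta]=\langle f,Gx\rangle-\langle Gb,y\rangle-\langle G\Sigma,\zeta\rangle,\qquad F\in\LL(W),\ \theta\in\LL(V).$$

By an \emph{It\^o process} we mean $\xi_t=\xi_0+\int_0^tu_sds+\int_0^t\Gamma_sdM_s$ with $\xi_0\in\LL_0$ and $u,\Gamma\in\cH$. If $x,y$ are It\^o processes with $dx=b\,dt+\Sigma\,dM$ and $-dy=f\,dt-\zeta\,dM$, then It\^o's formula gives
\begin{equation}\label{eq:ito}
\langle Gx_T,y_T\rangle+\int_0^T[F_t,\theta_t]\,dt=\langle Gx_0,y_0\rangle .
\end{equation}

Let $\var(\xi)^2$ be the supremum of $\sum_i\|\xi_{t_{i+1}}-\xi_{t_i}\|^2$ over all partitions of $[0,T]$. For an It\^o process, the triangle inequality and the It\^o isometry give
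\begin{equation}\label{eq:var}
\var(\xi)\le\Big(2\sup_t\Big\|\int_0^tu_sds\Big\|\int_0^T\|u_s\|ds\Big)^{1/2}+\|\Gamma\|_{\cH}.
\end{equation}
If $t_i=iT/N$ and $\underline t$ is the largest $t_i\le t$, then
\begin{equation}\label{eq:step}
\int_0^T\|\xi_t-\xi_{\underline t}\|^2dt=\int_0^{T/N}\sum_{i<N}\|\xi_{t_i+s}-\xi_{t_i}\|^2ds\le\frac TN\var(\xi)^2 .
\end{equation}
Consider the triples $\theta=(x,y,\zeta)$ with $(x,y)$ c\`adl\`ag adapted, $\zeta\in\cH(\KK^m)$, and
$$\|\theta\|_{\cB}=\big(\E\sup_t|(x_t,y_t)|^2\big)^{1/2}+\var(x,y)+\|\zeta\|_{\cH}<\infty .$$
They form a Banach space, since $\var$ is a lower semicontinuous seminorm. Let $\cB$ be the closure in it of the triples for which $(x,y)$ is an It\^o process. By \eqref{eq:var} and Doob's inequality, these triples are a continuous image of a separable space. Hence $\cB$ is separable.

A map is called \emph{compact} if it is continuous and sends bounded sets to relatively compact sets. For a bounded subset $X$ of a Banach space, $\chi(X)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $X$. Darbo's theorem (see \cite{Da} and \cite[Section 9]{De}) states that a continuous self-map $\mathcal T$ of a nonempty closed bounded convex set has a fixed point if $\chi(\mathcal T X)\le c\,\chi(X)$ for some $c<1$ and all subsets $X$.

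\begin{lemma}\label{le:fix}
Let $\mathfrak B$ be a separable Banach space.

{\rm(i)} Let $X\subset\mathfrak B$ be bounded. Suppose that every sequence in $X$ has a subsequence $(u^j)$ with $\limsup_j\|u^j-u\|\le r$ for some $u\in\mathfrak B$. Then $\chi(X)\le r$.

{\rm(ii)} Let $S:\mathfrak B\times[0,1]\to\mathfrak B$ be continuous and bounded on bounded sets, with $S(\cdot,0)=0$. Suppose that $\chi(S(X\times[0,1]))\le c\,\chi(X)$ for some $c<1$ and all bounded $X$. If the fixed points of the maps $S(\cdot,\tau)$, $\tau\in[0,1]$, are uniformly bounded, then those of $S(\cdot,1)$ form a nonempty compact set.
\end{lemma}

\begin{proof}
(i) Let $(v_i)$ be dense in $\mathfrak B$. If $\chi(X)>r'>r$, choose $u^j\in X$ at distance more than $r'$ from $v_1,\dots,v_j$. Then $\liminf_j\|u^j-u\|\ge r'$ for every $u$, a contradiction.

(ii) Let $R$ bound the fixed points, and put $\tau(u)=\min\{1,(R+1-\|u\|)^+\}$. The map $u\mapsto S(u,\tau(u))$ has bounded range, so Darbo's theorem applies on a large ball. The resulting fixed point has norm at most $R$, and so $\tau(u)=1$. The set $X$ of fixed points of $S(\cdot,1)$ is closed and satisfies $\chi(X)\le c\,\chi(X)$. Hence it is compact.
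\end{proof}

The second tool is the fundamental theorem on Young measures, for which we refer to \cite{V}.

\begin{lemma}\label{le:young}
Let $(O,\mathcal O,\mathfrak m)$ be a finite measure space and let $(u^j)$ be bounded in $L^2(\mathfrak m;\R^p)$. There are a subsequence and a probability kernel $\nu$ such that
$$\int_O\varphi(o,u^j(o))\,\mathfrak m(do)\longrightarrow\int_O\int_{\R^p}\varphi(o,u)\,\nu_o(du)\,\mathfrak m(do)$$
for every $\varphi$ that is measurable in $o$, continuous in $u$, and bounded in modulus by $\varphi_0(o)+C|u|$ for some $\varphi_0\in L^1(\mathfrak m)$. The limits do not change if a sequence tending to $0$ in $L^2(\mathfrak m)$ is added to $(u^j)$.
\end{lemma}

\section{Mean-field FBSDE with jumps: Existence and compactness}

Let $a\in\LL_0(\R^n)$. We study the equation
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
dx_t&=b(t,\theta_t;\theta_t)\,dt+\Sigma(t,\theta_t;\theta_t)\,dM_t,& x_0&=a,\\
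-dy_t&=f(t,\theta_t;\theta_t)\,dt-\zeta_t\,dM_t,& y_T&=\Phi(x_T;x_T).
\end{aligned}
\right.
\end{equation}
As in \cite{ARY}, the coefficients act on random variables:
$$F=(f,b,\Sigma):[0,T]\times\LL(V)\times\LL(V)\to\LL(W),\qquad \Phi:\LL_T(\R^n)\times\LL_T(\R^n)\to\LL_T(\R^m).$$
The argument after the semicolon is the one to be frozen. We write it as $\vartheta=(\xi,\eta)$, where $\xi\in\LL(\R^{n+m})$ stands for $(x,y)$ and $\eta\in\LL(\KK^m)$ stands for $(z,k)$.

\begin{definition}
A solution of \eqref{eq:main} is a triple $\theta\in\cH(V)$ such that $(x,y)$ is an It\^o process and \eqref{eq:main} holds. In particular, every solution belongs to $\cB$.
\end{definition}

\begin{definition}
A \emph{gauge} is a pair $(Q,q)$ of one of the following two types, where $\kappa>0$:
\begin{align*}
\text{type I:}&\quad Q(F,\theta)=\big(\kappa\|f\|^2-\|y\|^2-\|\zeta\|^2\big)^+,& q(\phi)&=\kappa\|\phi\|^2;\\
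\text{type II:}&\quad Q(F,\theta)=\big(\kappa\|b\|^2+\kappa\|\Sigma\|^2-\|x\|^2\big)^+,& q(\phi)&=0.
\end{align*}
\end{definition}

Gauges are a short way of writing domination conditions of the kind used in \cite{RSZ,Y}. The functions $Q(\cdot,\theta)$ and $q$ are convex and continuous, and vanish at $0$. If $\|F\|^2\le K\|\theta\|^2+K'$ and $\kappa K\le1$, then
\begin{equation}\label{eq:gauge}
Q(F,\theta)\le\kappa K\|x\|^2+\kappa K'\ \ \text{(type I)},\qquad
Q(F,\theta)\le\kappa K(\|y\|^2+\|\zeta\|^2)+\kappa K'\ \ \text{(type II)}.
\end{equation}
Taking $\kappa$ small, we see that the two types cover the two cases of the Peng--Wu condition.

In the following assumptions $t$ ranges outside a fixed null set. A hat denotes an increment in the first argument only:
$$\hat\theta=\theta-\bar\theta,\qquad \hat F=F(t,\theta;\vartheta)-F(t,\bar\theta;\vartheta),\qquad \hat\Phi=\Phi(x;\tilde x)-\Phi(\bar x;\tilde x).$$

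\begin{description}
\item[(H3.1)] $F$ is measurable in $t$, and $F(t,\theta;\vartheta)$ is $\mathcal F_t$-measurable if $\theta$ and $\vartheta$ are. For some constants $L,\rho_*\ge0$ and some $\rho\in L^2(0,T)$,
$$\|\hat F\|\le L\|\hat\theta\|,\quad\|\hat\Phi\|\le L\|\hat x\|,\quad\|F(t,0;\vartheta)\|\le\rho_t+L\|\vartheta\|,\quad\|\Phi(0;\tilde x)\|\le\rho_*+L\|\tilde x\|.$$

\item[(H3.2)] For some gauge and some constants $\beta\ge0$, $w>0$,
$$[\hat F,\hat\theta]\ge Q(\hat F,\hat\theta)+\beta\|\hat\zeta\|_w^2,\qquad\langle\hat\Phi,G\hat x\rangle\ge q(\hat\Phi).$$

\item[(H3.3)] (i) The maps $\vartheta\mapsto(f,b)(t,\theta;\vartheta)$ and $\tilde x\mapsto\Phi(x;\tilde x)$ are compact for all $t,\theta,x$.

(ii) The map $\xi\mapsto\Sigma(t,\theta;\xi,\eta)$ is uniformly continuous on bounded sets for all $t,\theta,\eta$. For all $\theta\in\cH(V)$ and $\eta\in\cH(\KK^m)$, the map $\xi\mapsto\Sigma(\cdot,\theta_\cdot;\xi,\eta_\cdot)$ sends bounded subsets of $\LL(\R^{n+m})$ to relatively compact subsets of $L^2(0,T;\LL(\KK^n))$.

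\item[(H3.4)] For some $L_1,\ell\ge0$, the increment $\Delta\Sigma=\Sigma(t,\theta;\xi,\eta)-\Sigma(t,\theta;\xi,\bar\eta)$ satisfies
$$\|\Delta\Sigma\|\le L_1\|\eta-\bar\eta\|_w,\qquad\|G\Delta\Sigma\|_{1/w}\le\ell\|\eta-\bar\eta\|_w.$$
Moreover, one of the following holds: (a) $L_1=0$; (b) $\ell<\beta$; (c) $\ell\le\beta$ and the gauge in (H3.2) is of type I.

\item[(H3.5)] There is a gauge $(Q',q')$ such that, for each $\varepsilon>0$, there are a nonnegative $c^\varepsilon\in L^1(0,T)$ and $C^\varepsilon\ge0$ with
$$[F(t,\theta;\theta),\theta]\ge Q'(F(t,\theta;\theta),\theta)-\varepsilon\|\theta\|^2-c^\varepsilon_t,\qquad
\langle\Phi(x;x),Gx\rangle\ge q'(\Phi(x;x))-\varepsilon\|x\|^2-C^\varepsilon .$$
\end{description}

Assumption (H3.3) is qualitative, and we shall see that it is automatic for the interaction in \eqref{eq:kernel}. Assumption (H3.5) is a one-sided growth condition and does not involve increments. The main result is the following.

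\begin{theorem}\label{th:main}
Under {\rm(H3.1)--(H3.5)}, the solutions of \eqref{eq:main} form a nonempty compact subset of $\cB$. The solution is unique if, in addition, the maps $\theta\mapsto F(t,\theta;\theta)$ and $x\mapsto\Phi(x;x)$ are uniformly Lipschitz and their increments satisfy the inequalities of {\rm(H3.2)} for some gauge and $\beta=0$.
\end{theorem}

We first describe the frozen equations. Given $L$ and a gauge, let $\cM$ be the class of pairs of maps $F:\cH(V)\to\cH(W)$, $\Phi:\LL_T(\R^n)\to\LL_T(\R^m)$ whose increments between any two arguments satisfy
\begin{equation}\label{eq:class}
\|\hat F_t\|\le L\|\hat\theta_t\|,\quad[\hat F_t,\hat\theta_t]\ge Q(\hat F_t,\hat\theta_t)\ \ \text{for a.e.\ }t,\qquad
\|\hat\Phi\|\le L\|\hat x\|,\quad\langle\hat\Phi,G\hat x\rangle\ge q(\hat\Phi).
\end{equation}
For fixed $(\hat\theta,\hat x)$, the pairs $(\hat F,\hat\Phi)$ satisfying \eqref{eq:class} form a closed convex set containing $0$. Hence \emph{$\cM$ is stable under multiplication by $\tau\in[0,1]$ and under pointwise weak limits}. By Lemma \ref{le:frozen} in the Appendix, an FBSDE with coefficients in $\cM$ is uniquely solvable.

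For $\vartheta=(\tilde x,\tilde y,\eta)\in\cB$ and $\tau\in[0,1]$, let $S(\vartheta,\tau)$ be the solution of the FBSDE with initial value $\tau a$ and coefficients
\begin{equation}\label{eq:frozen}
\theta\mapsto\tau F(\cdot,\theta_\cdot;\vartheta_\cdot),\qquad x\mapsto\tau\Phi(x;\tilde x_T).
\end{equation}
These maps are well defined because $F$ is jointly continuous in $(\theta,\vartheta)$ and has linear growth. They belong to $\cM$ by (H3.1) and (H3.2). The next lemma is the main step of the proof.

\begin{lemma}\label{le:key}
Assume {\rm(H3.1)--(H3.4)}. Then $S:\cB\times[0,1]\to\cB$ is continuous and bounded on bounded sets. There are an equivalent norm on $\cB$ and a constant $c_*<1$ such that, in this norm,
$$\chi\big(S(X\times[0,1])\big)\le c_*\chi(X)\quad\text{for all bounded }X\subset\cB .$$
If $L_1=0$, one can take $c_*=0$.
\end{lemma}

\begin{proof}
Boundedness follows from \eqref{eq:bound} and (H3.1). For a sequence $(\vartheta^j,\tau_j)$, denote the coefficients \eqref{eq:frozen} by $F^j=(f^j,b^j,\Sigma^j)$ and $\Phi^j$, and put $\theta^j=S(\vartheta^j,\tau_j)$.

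Suppose that $(\vartheta^j,\tau_j)\to(\vartheta,\tau)$, and let $\theta=S(\vartheta,\tau)$. Every subsequence has a further one along which $\vartheta^j_t\to\vartheta_t$ for a.e.\ $t$, with a square integrable majorant. Hence $F^j(\theta)\to\tau F(\cdot,\theta;\vartheta)$ in $\cH$. Also $\Phi^j(x_T)\to\tau\Phi(x_T;\tilde x_T)$. Thus $\theta$ solves the $j$-th equation up to errors that tend to $0$, and \eqref{eq:stab} gives $\theta^j\to\theta$. This proves continuity.

Now let $\vartheta^j=(\xi^j,\eta^j)$ be merely bounded in $\cB$, and suppose that
\begin{equation}\label{eq:ball}
\|\eta^j-\eta\|_{\cH,w}\le r\quad\text{for all $j$, for some }\eta\in\cH(\KK^m).
\end{equation}
We claim that there are a subsequence and $\theta=(x,y,\zeta)\in\cB$ such that
\begin{equation}\label{eq:claim}
\limsup_j\|\zeta^j-\zeta\|_{\cH,w}\le c_0r,\qquad\limsup_j\|\theta^j-\theta\|_{\cB}\le CL_1r,
\end{equation}
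where $c_0<1$ and $C$ depend only on $T$, $G$ and the constants in the assumptions. We pass to subsequences without changing notation, and assume that $\tau_j\to\tau$.

\smallskip
\emph{Step 1. The averaged equation.} The maps $F^j,\Phi^j$ are uniformly Lipschitz on separable spaces and are bounded at $0$. A diagonal argument gives a subsequence along which they converge weakly at every point. The limit $(F^\infty,\Phi^\infty)$ belongs to $\cM$. Let $\theta$ be the solution of the FBSDE with these coefficients and initial value $\tau a$. By (H3.3)(i), the convergence $\Phi^j(x_T)\to\Phi^\infty(x_T)$ is strong.

\smallskip
\emph{Step 2. The drifts.} Put $u^j=(f^j,b^j)(\theta)$, $u^\infty=(f^\infty,b^\infty)(\theta)$, and
$$I^j_t=(I^{f,j}_t,I^{b,j}_t)=\int_0^t(u^j_s-u^\infty_s)\,ds .$$
We show that
\begin{equation}\label{eq:prim}
\E\sup_t|I^j_t|^2+\var(I^j)^2\longrightarrow0 .
\end{equation}
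Let $\pi_i$ be finite-rank orthogonal projections of $\LL(\R^{m+n})$ that converge strongly to the identity. Fix $K>0$. The set $J_j=\{s:\|\vartheta^j_s\|>K\}$ has measure $O(K^{-2})$, and $(u^j)$ is bounded in $\cH$. So $\int_{J_j}\|u^j_s\|ds=O(K^{-1})$, uniformly in $j$. By (H3.3)(i), for a.e.\ $s$,
$$\sup_j\mathbf 1_{\{s\notin J_j\}}\|u^j_s-\pi_iu^j_s\|\longrightarrow0\quad\text{as }i\to\infty,$$
and this supremum is at most $\rho_s+L\|\theta_s\|+LK$. Letting $i\to\infty$ and then $K\to\infty$, we obtain
$$\lim_i\,\sup_j\int_0^T\|u^j_s-\pi_iu^j_s\|\,ds=0.$$
Therefore $(I^j_t)_j$ is relatively compact in $\LL(\R^{m+n})$ for each $t$. It converges weakly to $0$, hence strongly. With $t_i=iT/N$ we have, pathwise,
$$\sup_t|I^j_t|\le\max_{i\le N}|I^j_{t_i}|+\Big(\frac TN\int_0^T|u^j_s-u^\infty_s|^2ds\Big)^{1/2}.$$
Letting $j\to\infty$ and then $N\to\infty$ gives $\E\sup_t|I^j_t|^2\to0$. Together with \eqref{eq:var}, this proves \eqref{eq:prim}.

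\smallskip
\emph{Step 3. The noise coefficients.} We first show that the processes $\Gamma^j_t=\Sigma(t,\theta_t;\xi^j_t,\eta_t)$, in which $\eta^j$ has been replaced by $\eta$, are relatively compact in $\cH$. Put $\Gamma^{j,N}_t=\Sigma(t,\theta_t;\xi^j_{\underline t},\eta_t)$. For fixed $N$, the sequence $(\Gamma^{j,N})_j$ is relatively compact by (H3.3)(ii). Choose $K>\sup_{j,t}\|\xi^j_t\|$ and define
$$\varpi_t(\delta)=\sup\big\{\|\Sigma(t,\theta_t;\xi,\eta_t)-\Sigma(t,\theta_t;\bar\xi,\eta_t)\|:\ \|\xi\|,\|\bar\xi\|<K,\ \|\xi-\bar\xi\|<\delta\big\}.$$
This function is measurable in $t$ by separability, and tends to $0$ as $\delta\to0$. By (H3.1) it is bounded by some $\varpi^*\in L^2(0,T)$ that does not depend on $\delta$. Thus
$$\|\Gamma^j-\Gamma^{j,N}\|_{\cH}^2\le\int_0^T\varpi_t(\delta)^2dt+\int_{\{t:\|\xi^j_t-\xi^j_{\underline t}\|\ge\delta\}}(\varpi_t^*)^2dt .$$
By \eqref{eq:step}, the last set has measure $O(N^{-1}\delta^{-2})$, uniformly in $j$. Hence $\sup_j\|\Gamma^j-\Gamma^{j,N}\|_{\cH}\to0$ as $N\to\infty$, which proves relative compactness.

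We may thus assume that $\tau_j\Gamma^j\to\Gamma$ in $\cH$. By (H3.4) and \eqref{eq:ball},
$$\limsup_j\|\Sigma^j(\theta)-\Gamma\|_{\cH}\le\tau L_1r,\qquad\limsup_j\|G(\Sigma^j(\theta)-\Gamma)\|_{\cH,1/w}\le\tau\ell r .$$
If $v_j\rightharpoonup v$ in a Hilbert space, then $\|v_j-v'\|^2=\|v_j-v\|^2+\|v-v'\|^2+o(1)$ for every $v'$; this is the identity behind Opial's property. The two bounds therefore remain true with the weak limit in place of $\Gamma$. That is, $R^j=\Sigma^j(\theta)-\Sigma^\infty(\theta)$ satisfies
\begin{equation}\label{eq:R}
\limsup_j\|R^j\|_{\cH}\le\tau L_1r,\qquad\limsup_j\|GR^j\|_{\cH,1/w}\le\tau\ell r .
\end{equation}

\smallskip
\emph{Step 4. The comparison.} Define the corrected process $\bar\theta^j=(x+I^{b,j},\,y-I^{f,j},\,\zeta)$. By \eqref{eq:prim}, $\bar\theta^j\to\theta$ in $\cB$. Moreover,
$$d\bar x^j=b^j(\theta)\,dt+\Sigma^\infty(\theta)\,dM,\qquad-d\bar y^j=f^j(\theta)\,dt-\zeta\,dM,\qquad\bar y^j_T=\Phi^\infty(x_T)-I^{f,j}_T .$$
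So $\hat\theta^j=\theta^j-\bar\theta^j$ satisfies equation \eqref{eq:lin} of the Appendix, with initial value $(\tau_j-\tau)a$, with principal terms
$$\hat F^j=F^j(\theta^j)-F^j(\bar\theta^j),\qquad\hat\phi^j=\Phi^j(x^j_T)-\Phi^j(\bar x^j_T),$$
and with source terms
\begin{gather*}
(f^0,b^0)=(f^j,b^j)(\bar\theta^j)-(f^j,b^j)(\theta),\qquad\Sigma^0=\Sigma^j(\bar\theta^j)-\Sigma^j(\theta)+R^j,\\
\phi^0=\Phi^j(\bar x^j_T)-\Phi^\infty(x_T)+I^{f,j}_T .
\end{gather*}
By the uniform Lipschitz bound and Steps 1 and 2, the terms $f^0$, $b^0$, $\phi^0$ and $\Sigma^0-R^j$ tend to $0$ strongly. Lemma \ref{le:est} and \eqref{eq:R} give $\limsup_j\|\hat\theta^j\|_{\cB}\le C\tau L_1r$. This is the second part of \eqref{eq:claim}. If $\tau L_1=0$ it also gives the first part, and in case (a) we take $c_0=0$.

Let $\tau>0$, and let (b) or (c) hold. Put
$$Z_j=\|\zeta^j-\zeta\|_{\cH,w},\qquad\cD_j=q(\hat\phi^j)+\int_0^TQ(\hat F^j_t,\hat\theta^j_t)\,dt\ge0 .$$
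Apply \eqref{eq:ito} to $\hat\theta^j$. Since $(\hat\theta^j)$ is bounded, (H3.2) and \eqref{eq:R} yield
$$\cD_j+\tau_j\beta Z_j^2\le\int_0^T\langle GR^j_t,\zeta^j_t-\zeta_t\rangle dt+o(1)\le\tau\ell rZ_j+o(1).$$
In case (b) we obtain \eqref{eq:claim} with $c_0=\ell/\beta$. In case (c), estimate \eqref{eq:typeI} gives $cZ_j^2\le\cD_j+o(1)$, where $c>0$ depends only on $\kappa,T,w$. Then
$$\limsup_jZ_j\le\frac{\tau\ell}{c+\tau\beta}\,r\le\frac{\ell}{c+\beta}\,r,$$
and we take $c_0=\ell/(c+\beta)<1$. This proves the claim.

\smallskip
\emph{Step 5. Conclusion.} Choose $\delta>0$ with $c_*=c_0+\delta CL_1<1$, and give $\cB$ the equivalent norm $\|\zeta\|_{\cH,w}+\delta\|\theta\|_{\cB}$. If $\chi(X)<r$, every sequence in $X$ has a subsequence lying in one ball of radius $r$, and this subsequence satisfies \eqref{eq:ball}. By \eqref{eq:claim} and Lemma \ref{le:fix}(i), $\chi(S(X\times[0,1]))\le c_*r$. Letting $r\downarrow\chi(X)$ finishes the proof.
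\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The solutions of \eqref{eq:main} are the fixed points of $S(\cdot,1)$, and $S(\cdot,0)=0$. Let $\theta=S(\theta,\tau)$, and put $F_t=\tau F(t,\theta_t;\theta_t)$ and $\phi=\tau\Phi(x_T;x_T)$. By (H3.1),
$$\|F_t\|\le\rho_t+2L\|\theta_t\|,\qquad\|\phi\|\le\rho_*+2L\|x_T\|.$$
By (H3.5) and the convexity of the gauge,
$$[F_t,\theta_t]\ge Q'(F_t,\theta_t)-\varepsilon\|\theta_t\|^2-c^\varepsilon_t,\qquad\langle\phi,Gx_T\rangle\ge q'(\phi)-\varepsilon\|x_T\|^2-C^\varepsilon .$$
Take for $\varepsilon$ the constant $\varepsilon_0$ that Lemma \ref{le:est} assigns to $(Q',q')$ and $2L$. That lemma, with $\rho+\sqrt{c^\varepsilon}$ and $\rho_*+\sqrt{C^\varepsilon}$ in place of $\rho$ and $\rho_*$, bounds $\|\theta\|_{\cB}$ independently of $\theta$ and $\tau$. Lemmas \ref{le:key} and \ref{le:fix}(ii) now show that the solution set is nonempty and compact.

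Under the additional hypothesis, the coefficients of \eqref{eq:main} themselves belong to a class $\cM$, and uniqueness follows from Lemma \ref{le:frozen}.
\end{proof}

\begin{remark}\label{re:sub}
Call the interaction \emph{sublinear} if, for each $\varepsilon>0$, there are $\rho^\varepsilon\in L^2(0,T)$ and $\rho_*^\varepsilon\ge0$ with
$$\|F(t,0;\vartheta)\|\le\rho^\varepsilon_t+\varepsilon\|\vartheta\|,\qquad\|\Phi(0;\tilde x)\|\le\rho_*^\varepsilon+\varepsilon\|\tilde x\|.$$
In this case (H3.5) follows from (H3.2). Indeed, let $(Q',q')$ be the gauge of (H3.2) with $\kappa/2$ in place of $\kappa$. Taking $\bar\theta=0$ and $\vartheta=\theta$ in (H3.2) gives
$$[F(t,\theta;\theta),\theta]\ge Q'(F(t,\theta;\theta),\theta)-\kappa\|F(t,0;\theta)\|^2-|G|\,\|F(t,0;\theta)\|\,\|\theta\|,$$
and Young's inequality applies. The terminal inequality is obtained in the same way.
\end{remark}

\begin{remark}
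The first argument of $F$ is a random variable, so it may carry a jointly monotone mean-field dependence of its own. If the coefficients do not depend on $\vartheta$ and $\tilde x$, then (H3.3)--(H3.5) are automatic. By \eqref{eq:gauge}, this special case contains the existence and uniqueness statements of \cite[Theorem 3.1]{LM} and \cite[Theorem 3.5]{FG}. Theorem \ref{th:main} shows, for instance, that those equations remain solvable when arbitrary bounded continuous functions of the law are added to $b$, $f$ and $\Phi$. No dissipativity margin is needed.
\end{remark}

We now return to equation \eqref{eq:kernel}, with $C_0=\lambda(E)\in(0,\infty)$. The kernels $\mathsf b,\mathsf s,\mathsf h,\mathsf f$ are functions of $t$, of $u=(x,y,z,k)$ and $\tilde u=(\tilde x,\tilde y,\tilde z,\tilde k)$ in $\R^n\times\R^m\times\R^{m\times d}\times\R^m$, and, in the case of $\mathsf h$, of $e$. As in \cite{LM}, they may depend on $(\omega',\omega)$ and are progressively measurable for $(\mathcal F\otimes\mathcal F_t)$, while $\mathsf g$ is $\mathcal F\otimes\mathcal F_T$-measurable. The expectation $\E'$ acts on $\omega'$. Put $\mathsf A=(-G^{\top}\mathsf f,G\mathsf b,G\mathsf s,G\mathsf h)$, and $\theta(e)=(x,y,z,k(e))$ for $\theta\in V$.

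\begin{description}
\item[(H3.6)] The kernels are uniformly Lipschitz in $u$ and continuous in $\tilde u$. At $u=0$ they are bounded by $\varrho+C|\tilde u|$, where $\varrho(t,\omega',\omega,e)$ is square integrable. The same holds for $\mathsf g(x,\tilde x)$. The kernels $\mathsf s,\mathsf h$ are uniformly Lipschitz in $(\tilde z,\tilde k)$.

\item[(H3.7)] There are $\beta_1,\beta_2,\beta_3,\mu_1\ge0$ such that, for all $\theta,\bar\theta,\tilde\theta\in V$,
\begin{align*}
&\int_E\big(\mathsf A(t,\theta(e),\tilde\theta(e),e)-\mathsf A(t,\bar\theta(e),\tilde\theta(e),e)\big)\cdot\hat\theta(e)\,\lambda(de)\\
&\hspace{4cm}\le-\beta_1|\hat x|^2-\beta_2(|\hat y|^2+|\hat z|^2)-\beta_3\int_E|\hat k(e)|^2\lambda(de),\\
&\big(\mathsf g(x,\tilde x)-\mathsf g(\bar x,\tilde x)\big)\cdot G\hat x\ge\mu_1|\hat x|^2 .
\end{align*}
\end{description}

Let $\ell$ be the Lipschitz constant of $(G\mathsf s,G\mathsf h)$ in $(\tilde z,\tilde k)$, for the Euclidean norms. The \emph{growth rate} $\Lambda_A$ is the infimum of the $c\ge0$ such that $|\mathsf A(t,0,\tilde u,e)|\le\varrho+c|\tilde u|$ for some square integrable $\varrho$. The rate $\Lambda_g$ is defined in the same way from $\mathsf g(0,\tilde x)$.

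\begin{theorem}\label{th:kernel}
Assume {\rm(H3.6)} and {\rm(H3.7)}, and put $\Lambda=\max\{\Lambda_A,\ell\}$. Suppose that either
$$(1)\quad\beta_1>C_0\Lambda_A,\quad\mu_1>|G|\Lambda_g,\quad\beta_2\ge C_0\Lambda,\quad\beta_3\ge\Lambda,$$
or
$$(2)\quad\beta_1\ge C_0\Lambda_A,\quad\mu_1\ge|G|\Lambda_g,\quad\beta_2>C_0\Lambda,\quad\beta_3>\Lambda .$$
Then the solutions of \eqref{eq:kernel} form a nonempty compact subset of $\cB$.
\end{theorem}

For Lipschitz kernels we have $\Lambda\le L_A$ and $\Lambda_g\le L_g$. So the hypotheses \eqref{eq:LM} of \cite{LM} imply (1) or (2).

\begin{proof}
Define $b(t,\theta;\vartheta)=\int_E\E'[\mathsf b(t,\theta(e),\vartheta'(e))]\lambda(de)$, and define $f$ and $\sigma$ likewise from $\mathsf f$ and $\mathsf s$. Put $h(t,\theta;\vartheta)(e)=\E'[\mathsf h(t,\theta(e),\vartheta'(e),e)]$ and $\Phi(x;\tilde x)=\E'[\mathsf g(x,\tilde x')]$. Then \eqref{eq:kernel} is \eqref{eq:main}. Assumption (H3.1) follows from (H3.6) and the Cauchy--Schwarz inequality. We check the others with $w=C_0$.

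\emph{Assumptions {\rm(H3.2)} and {\rm(H3.4)}.} For increments in $\eta$, the Cauchy--Schwarz inequality gives
$$\|G\Delta\Sigma\|_{1/w}^2\le\E\E'\int_E\big(|G\Delta\mathsf s|^2+|G\Delta\mathsf h|^2\big)d\lambda\le\ell^2\|\eta-\bar\eta\|_w^2 .$$
The bound with $L_1$ is obtained in the same way. Taking $\E\E'$ in (H3.7), we get
\begin{equation}\label{eq:kmon}
[\hat F,\hat\theta]\ge\beta_1\|\hat x\|^2+\beta_2(\|\hat y\|^2+\|\hat z\|^2)+\beta_3\|\hat k\|^2,\qquad\langle\hat\Phi,G\hat x\rangle\ge\mu_1\|\hat x\|^2 .
\end{equation}
In case (1), take $\beta=\ell$ and a gauge of type I with $\kappa L^2\le\min\{1,\beta_1,\mu_1\}$. By \eqref{eq:gauge}, (H3.2) and (H3.4)(c) hold. In case (2), take $\ell<\beta<\min\{\beta_2/C_0,\beta_3\}$. Then $[\hat F,\hat\theta]-\beta\|\hat\zeta\|_w^2$ dominates a positive multiple of $\|\hat y\|^2+\|\hat\zeta\|^2$. So (H3.2) holds with a gauge of type II, and (H3.4)(b) holds.

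\emph{Assumption {\rm(H3.3)}.} Let $(\vartheta^j)$ be bounded in $\LL(V)$, and apply Lemma \ref{le:young} to $(\omega',e)\mapsto\vartheta^j(\omega')(e)$ on $\Omega\times E$. Along the resulting subsequence, $(f,b)(t,\theta;\vartheta^j)$ converges for a.e.\ $\omega$. It is dominated by a constant times $1+|\theta|+\int_E\E'[\varrho]\,d\lambda$, so it converges in $\LL$. The limit is unchanged if a null sequence is added to $(\vartheta^j)$. This proves compactness, and also uniform continuity on bounded sets.

The same argument, with Lemma \ref{le:young} on $\Omega$, applies to $\Phi(x;\cdot)$ and to $\Sigma(t,\theta;\cdot,\eta)$. The subsequence depends only on the bounded sequence $(\xi^j)$. Hence, for processes $\theta$ and $\eta$, the functions $\E'[(\mathsf s,\mathsf h)(t,\theta_t(e),(\xi^j)',\eta_t'(e))]$ converge along it for a.e.\ $(t,\omega,e)$. They have a square integrable majorant, which gives the last part of (H3.3)(ii).

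\emph{Assumption {\rm(H3.5)}.} Let $\varepsilon>0$, and choose $\varrho$ with $|\mathsf A(t,0,\tilde u,e)|\le\varrho+(\Lambda_A+\varepsilon)|\tilde u|$. Then
$$\big|[F(t,0;\theta),\theta]\big|\le(\Lambda_A+2\varepsilon)\,\E\int_E|\theta(e)|^2\lambda(de)+\frac1{4\varepsilon}\E\E'\int_E\varrho^2d\lambda .$$
Combine this with \eqref{eq:kmon} for $\bar\theta=0$ and $\vartheta=\theta$, and argue likewise for $\Phi$. With $C$ independent of $\varepsilon$, we obtain
\begin{align*}
[F(t,\theta;\theta),\theta]&\ge(\beta_1-C_0\Lambda_A)\|x\|^2+(\beta_2-C_0\Lambda_A)(\|y\|^2+\|z\|^2)+(\beta_3-\Lambda_A)\|k\|^2-C\varepsilon\|\theta\|^2-c^\varepsilon_t,\\
\langle\Phi(x;x),Gx\rangle&\ge(\mu_1-|G|\Lambda_g-C\varepsilon)\|x\|^2-C^\varepsilon .
\end{align*}
We also have $\|F(t,\theta;\theta)\|^2\le8L^2\|\theta\|^2+2\rho_t^2$ and $\|\Phi(x;x)\|^2\le8L^2\|x\|^2+2\rho_*^2$. By \eqref{eq:gauge}, (H3.5) holds for small $\kappa$, with a gauge of type I in case (1) and of type II in case (2). Theorem \ref{th:main} now applies.
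\end{proof}

In the rest of the paper, $\psi$ is a smooth odd function, constant near $+\infty$, such that
\begin{equation}\label{eq:psi}
\psi(v)=v\ \text{ for }|v|\le1,\qquad0\le\psi'\le1,\qquad|\psi|\le2 .
\end{equation}

\begin{example}\label{ex:1}
Let $n=m=d=G=C_0=1$ and
\begin{gather*}
\mathsf b=-y+\varphi_1(\tilde u),\qquad\mathsf f=x+\varphi_2(\tilde u),\qquad\mathsf g=x+\varphi_3(\tilde x),\\
\mathsf s=-z+\sin\tilde z+\varphi_4(\tilde x,\tilde y),\qquad\mathsf h=-k+\sin\tilde k+\varphi_5(\tilde x,\tilde y),
\end{gather*}
where the $\varphi_i$ are arbitrary continuous functions of sublinear growth. Here $\beta_1=\beta_2=\beta_3=\mu_1=\ell=1$ and $\Lambda_A=\Lambda_g=0$. So a solution exists for every $T$ and $a$.

It need not be unique, as in the example of \cite{CD1}. Take $a=0$, $\varphi_3=-e^T\psi/\sinh T$, and the other $\varphi_i$ equal to zero. Then $(x,y,z,k)=(c\sinh t,-c\cosh t,0,0)$ is a solution whenever $|c|\sinh T\le1$.
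\end{example}

\begin{example}\label{ex:2}
The restriction on growth cannot be removed, because of the resonance used in \cite[Example 3.2]{LM}. Let $n=m=d=G=C_0=a=1$, $\gamma>1$, and
$$\mathsf b=-y+\gamma\tilde y,\quad\mathsf f=x+\gamma\tilde x,\quad\mathsf s=-z,\quad\mathsf h=-k,\quad\mathsf g=x .$$
All monotonicity constants equal $1$, $\ell=\Lambda_g=0$ and $\Lambda_A=\gamma$. The means of a solution satisfy
$$\dot X=(\gamma-1)Y,\qquad\dot Y=-(\gamma+1)X,\qquad X(0)=1,\qquad Y(T)=X(T).$$
The orbits of this linear system are ellipses. For a suitable $T$, the flow therefore maps the line $X=0$ onto the line $Y=X$, and then there is no solution.
\end{example}

\section{Continuity of the solution set in the parameters}

Since solutions are not unique, continuous dependence takes the form of upper semicontinuity. Let $(F_\alpha,\Phi_\alpha,a_\alpha)$, $\alpha\in\R$, be data for \eqref{eq:main}, and let $\mathcal S_\alpha$ be the corresponding solution set.

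\begin{description}
\item[(H4.1)] For each $\alpha$, assumptions (H3.1)--(H3.5) hold, with constants that may depend on $\alpha$. There are numbers $\delta_\alpha$, tending to $0$ as $\alpha\to0$, such that $\|a_\alpha-a_0\|\le\delta_\alpha$ and
$$\|(F_\alpha-F_0)(t,\theta;\theta)\|\le\delta_\alpha(1+\|\theta\|),\qquad\|(\Phi_\alpha-\Phi_0)(x;x)\|\le\delta_\alpha(1+\|x\|).$$
\end{description}

\begin{theorem}
Under {\rm(H4.1)}, $\sup_{\theta\in\mathcal S_\alpha}\operatorname{dist}_{\cB}(\theta,\mathcal S_0)\to0$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Let $\alpha_j\to0$ and $\theta^j\in\mathcal S_{\alpha_j}$. Then $\theta^j$ solves the equation for $\alpha=0$ up to errors of norm at most $C\delta_{\alpha_j}(1+\|\theta^j\|_{\cB})$. As in the proof of Theorem \ref{th:main}, Lemma \ref{le:est} gives $\|\theta^j\|_{\cB}\le C+C\delta_{\alpha_j}\|\theta^j\|_{\cB}$. So $X=\{\theta^j\}$ is bounded and the errors tend to $0$.

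Let $S$ be the map of Section 3 for $\alpha=0$. By \eqref{eq:stab}, $\theta^j-S(\theta^j,1)\to0$. Hence $\chi(X)=\chi(S(X,1))\le c_*\chi(X)$, and $X$ is relatively compact. By the continuity of $S$, every limit point of $(\theta^j)$ lies in $\mathcal S_0$.
\end{proof}

\section{Sharpness of the threshold}

One might expect a bounded interaction always to give a solution, since it gives an a priori bound. This is false as soon as $\ell$ exceeds the threshold of Theorem \ref{th:kernel}.

\begin{theorem}\label{th:sharp}
Let $T>0$ and $0\le\beta<\ell\le1$. Let $n=m=4$, $d=1$, $G=I$, $a=0$, and let $\lambda$ be a unit point mass. There are deterministic kernels with the following properties.

{\rm(i)} Each kernel is the sum of a linear function of the unprimed argument and a smooth function of $t$ and the primed argument that is bounded together with all its derivatives. In particular, $\Lambda_A=\Lambda_g=0$.

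{\rm(ii)} Assumptions {\rm(H3.6)} and {\rm(H3.7)} hold with the given $\ell$, with $\beta_1=\mu_1=1$, and with $(\beta_2,\beta_3)=(\beta,1)$.

{\rm(iii)} Equation \eqref{eq:kernel} has no solution.

\noindent The same is true with $(\beta_2,\beta_3)=(1,\beta)$.
\end{theorem}

In each version, exactly one of the inequalities in condition (1) of Theorem \ref{th:kernel} fails, and it may fail by an arbitrarily small amount.

\begin{proof}
Let $N=1/(\ell-\beta)\ge1$ and $D=\operatorname{diag}(1,1,1,N)$. Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\R^4$; in this proof, numerical subscripts denote coordinates. With $\psi$ from \eqref{eq:psi}, define
$$H(t,s,v)=(1-e^{-1/s^2})\psi(v)+e^{-1/s^2}\cos(t/s)\quad(s\ne0),\qquad H(t,0,v)=\psi(v),$$
$$U(\tilde u)=\Big(\psi(\tilde z_4),\ 2\psi(\tilde z_4)^2-1,\ \tfrac1{20}\psi(\tilde x_1^2+\tilde x_2^2),\ 0\Big).$$
For $t\in[0,T]$, both functions are smooth and bounded together with all their derivatives. The Lipschitz constant of $H$ in $v$ is $1$. Take
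\begin{gather*}
\mathsf b=-y+U(\tilde u),\qquad\mathsf f=D^2x-U(\tilde u),\qquad\mathsf g=Dx+\psi(\tilde x_3)\mathbf e_3,\\
\mathsf s=-\beta z+\ell H\big(t,e^{T-t}(\tilde y_3-\tilde x_3),\tilde z_4\big)\mathbf e_4,\qquad\mathsf h=-k .
\end{gather*}
Properties (i) and (ii) are immediate.

Suppose that $\theta$ is a solution. Its mean-field terms
$$\bar U(t)=\E[U(\theta(t))],\qquad v(t)=\E\big[H\big(t,e^{T-t}(y_3(t)-x_3(t)),z_4(t)\big)\big],\qquad s=\E[\psi(x_3(T))]$$
are deterministic. We have $D\bar U=\bar U$ and $N\ell=1+N\beta$. Hence $p=y-Dx$ satisfies
$$dp=Dp\,dt+\big((I+\beta D)z-(1+N\beta)v\,\mathbf e_4\big)dB+\int_E(I+D)k\,\widetilde\mu(dt,de),\qquad p(T)=s\,\mathbf e_3 .$$
Thus $e^{-tD}p(t)$ is a square integrable martingale with a deterministic terminal value, so it is constant. It follows that
$$p(t)=se^{t-T}\mathbf e_3,\qquad z(t)=v(t)\mathbf e_4,\qquad k=0 .$$
For $i\le3$ the forward equation now reads $\dot x_i=-x_i-p_i+\bar U_i$, $x_i(0)=0$. So $x_1,x_2,x_3$ are deterministic, and all three expectations can be dropped. With $X=(x_1,x_2)$ we obtain, for a.e.\ $t$,
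\begin{equation}\label{eq:dae}
v(t)=H(t,s,v(t)),\qquad\dot X=-X+\big(\psi(v),\,2\psi(v)^2-1\big),\qquad X(0)=0 .
\end{equation}
The equation for $x_3$ gives
\begin{equation}\label{eq:s}
s=\psi(x_3(T)),\qquad x_3(T)+s\int_0^Te^{2(t-T)}dt=J:=\frac1{20}\int_0^Te^{t-T}\psi(|X(t)|^2)\,dt .
\end{equation}

The vector $(\psi(v),2\psi(v)^2-1)$ never vanishes. So the continuous function $X$ is not identically zero, and $J>0$. Since $s$ and $x_3(T)$ have the same sign, \eqref{eq:s} and \eqref{eq:psi} give
\begin{equation}\label{eq:contra}
0<s\le x_3(T)\le J,\qquad s\le2 .
\end{equation}
As $s\ne0$, the map $H(t,s,\cdot)$ is a strict contraction, and it fixes $\cos(t/s)$. By \eqref{eq:dae}, $v(t)=\cos(t/s)$ for a.e.\ $t$. Therefore, for $i=1,2$,
$$x_i(t)=\int_0^te^{r-t}\cos(ir/s)\,dr=\frac si\Big(\sin(it/s)-\int_0^te^{r-t}\sin(ir/s)\,dr\Big).$$
Hence $|X(t)|^2\le4s^2+s^2$, and so $J\le s^2/4\le s/2$. This contradicts \eqref{eq:contra}.

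For the second version, take $\mathsf s=-z$ and $\mathsf h=-\beta k+\ell H(t,e^{T-t}(\tilde y_3-\tilde x_3),\tilde k_4)\mathbf e_4$, and replace $\tilde z_4$ by $\tilde k_4$ in $U$. Since $\lambda$ is a unit point mass, $k(t)$ is a vector in $\R^4$. The same argument applies with $z$ and $k$ interchanged.
\end{proof}

\begin{remark}
The Lipschitz constants of this example in the unprimed argument grow as $\ell\downarrow\beta$. The threshold is therefore sharp among conditions that, like \eqref{eq:LM}, place no restriction on those constants.
\end{remark}

\section{Applications}

\subsection{Application to law-dependent coefficients with infinite activity}

Let $\lambda$ be any $\sigma$-finite measure. We consider \eqref{eq:main} with
$$F(t,\theta;\vartheta)=\mathbf F(t,\theta,P_\vartheta),\qquad\Phi(x;\tilde x)=\mathbf g(x,P_{\tilde x}),$$
where $\mathbf F=(\mathbf f,\mathbf b,\boldsymbol\Sigma):[0,T]\times V\times\mathcal P_2(V)\to W$ and $\mathbf g:\R^n\times\mathcal P_2(\R^n)\to\R^m$ are deterministic Borel functions. Here $\mathcal P_2$ is the space of laws with finite second moment, with the quadratic Wasserstein distance.

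\begin{description}
\item[(H6.1)] (i) $\mathbf F$ and $\mathbf g$ are uniformly Lipschitz in the state and continuous in the law. For some $p<1$, $|\mathbf F(t,0,\nu)|$ and $|\mathbf g(0,\nu)|$ are at most $C\big(1+\int|v|^2\nu(dv)\big)^{p/2}$.

(ii) $\boldsymbol\Sigma(t,v,\nu^j)\to\boldsymbol\Sigma(t,v,\nu)$ whenever $\nu^j\to\nu$ weakly, with bounded second moments and a fixed $(z,k)$-marginal. Moreover,
$|\boldsymbol\Sigma(t,v,P_{(\xi,\eta)})-\boldsymbol\Sigma(t,v,P_{(\xi,\bar\eta)})|\le L_1\|\eta-\bar\eta\|$.

(iii) There are $\beta_1,\beta_2,\mu_1\ge0$ such that increments at any fixed law satisfy
$$\hat{\mathbf f}\cdot G\hat x-G\hat{\mathbf b}\cdot\hat y-G\hat{\boldsymbol\Sigma}\cdot\hat\zeta\ge\beta_1|\hat x|^2+\beta_2(|\hat y|^2+|\hat\zeta|^2),\qquad\hat{\mathbf g}\cdot G\hat x\ge\mu_1|\hat x|^2 .$$
\end{description}

\begin{theorem}
Assume {\rm(H6.1)}. Suppose that either $\beta_2>|G|L_1$, or $\beta_2\ge|G|L_1$ and $\beta_1,\mu_1>0$. Then the solutions of \eqref{eq:main} form a nonempty compact subset of $\cB$.
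\end{theorem}

\begin{proof}
Assumption (H3.1) is clear. With $w=1$ and $\ell=|G|L_1$, assumptions (H3.2) and (H3.4) follow as in the proof of Theorem \ref{th:kernel}. Remark \ref{re:sub} gives (H3.5).

Continuity in (H3.3)(i) follows by dominated convergence. Let $(\vartheta^j)$ be bounded. The functions $(\mathbf f,\mathbf b)(t,\cdot,P_{\vartheta^j})$ on the separable space $V$ are uniformly Lipschitz, bounded at $0$, and take values in a finite-dimensional space. So a subsequence converges pointwise, and dominated convergence gives compactness. The same holds for $\mathbf g$.

Finally, let $(\xi^j)$ be bounded. By Lemma \ref{le:young}, there is one subsequence along which $P_{(\xi^j,\eta)}$ converges weakly for every $\eta$. The limit is unchanged if a null sequence is added to $(\xi^j)$. Hence (H6.1)(ii) and dominated convergence give (H3.3)(ii), and Theorem \ref{th:main} applies.
\end{proof}

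\subsection{Application to linear interactions}

A large linear interaction may violate (H3.5), as in Example \ref{ex:2}. When the noise coefficients do not depend on $\eta$, such resonances are exceptional. For $\gamma\in\R$, consider the coefficients
$$F(t,\theta;\vartheta)=F_1(t,\theta)+\gamma F_2(t,\vartheta)+F^0_t,\qquad\Phi(x;\tilde x)=\Phi_1(x)+\gamma\Phi_2(\tilde x)+\phi^0,$$
where $F_1(t,\cdot)$, $F_2(t,\cdot)$, $\Phi_1$ and $\Phi_2$ are linear.

\begin{theorem}
Assume that, for $\gamma=1$, $F^0=0$ and $\phi^0=0$, these coefficients satisfy {\rm(H3.1)--(H3.3)}, and that $\Sigma$ does not depend on $\eta$. Then there is a set $\mathcal R\subset\R$, with no finite accumulation point, such that for $\gamma\notin\mathcal R$ equation \eqref{eq:main} has a unique solution for all $a\in\LL_0(\R^n)$, $F^0\in\cH(W)$ and $\phi^0\in\LL_T(\R^m)$.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the map $S(\cdot,1)$ for $\gamma=1$ and zero data. It is linear, and it is compact by Lemma \ref{le:key} with $L_1=0$. Equation \eqref{eq:main} is equivalent to $\theta=\gamma\mathcal K\theta+\theta^*$, where $\theta^*$ is the solution for $\gamma=0$. By the Riesz--Schauder theory, $I-\gamma\mathcal K$ is invertible unless $\gamma$ is the reciprocal of a nonzero eigenvalue of $\mathcal K$. These eigenvalues can accumulate only at $0$.
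\end{proof}

\section{Appendix}

The two lemmas below adapt the estimates and the continuation method of \cite{PW,RSZ,Y}. We include the proofs because the averaged coefficients in Lemma \ref{le:key} are only known as operators on processes.

\begin{lemma}\label{le:est}
Fix a gauge $(Q,q)$ and $L\ge0$. There are $\varepsilon_0,C>0$, depending only on $\kappa,L,|G|,T$, with the following property. Let $F,F^0\in\cH(W)$ and $\phi,\phi^0\in\LL_T(\R^m)$, and let $\theta\in\cB$ satisfy
\begin{equation}\label{eq:lin}
dx=(b+b^0)dt+(\Sigma+\Sigma^0)dM,\qquad-dy=(f+f^0)dt-\zeta\,dM,\qquad y_T=\phi+\phi^0 .
\end{equation}
Suppose that, for some nonnegative $\rho\in L^2(0,T)$, some $\rho_*\ge0$ and a.e.\ $t$,
\begin{align*}
\|F_t\|&\le L\|\theta_t\|+\rho_t,&[F_t,\theta_t]&\ge Q(F_t,\theta_t)-\varepsilon_0\|\theta_t\|^2-\rho_t^2,\\
\|\phi\|&\le L\|x_T\|+\rho_*,&\langle\phi,Gx_T\rangle&\ge q(\phi)-\varepsilon_0\|x_T\|^2-\rho_*^2 .
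\end{align*}
Then $\|\theta\|_{\cB}\le CR$, where $R=\|x_0\|+\|F^0\|_{\cH}+\|\phi^0\|+\|\rho\|_{L^2}+\rho_*$. If the gauge is of type I and $\cD=q(\phi)+\int_0^TQ(F_t,\theta_t)dt$, then also
\begin{equation}\label{eq:typeI}
\sup_t\|y_t\|^2+\|\zeta\|_{\cH}^2\le C_{\kappa,T}\big(\cD+\|f^0\|_{\cH}^2+\|\phi^0\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Define $\cD$ by the same formula for both types, and put $N^2=\sup_t(\|x_t\|^2+\|y_t\|^2)+\|\zeta\|_{\cH}^2$. The constants $C$ below do not depend on $\varepsilon_0$. From \eqref{eq:ito},
\begin{equation}\label{eq:D}
\cD\le C(NR+\varepsilon_0N^2+R^2).
\end{equation}
The forward equation and It\^o's formula for $|y|^2$ give
\begin{align}
\|x_t\|^2&\le CR^2+C\int_0^t(\|b_s\|^2+\|\Sigma_s\|^2)ds,\label{eq:fw}\\
\|y_t\|^2+\int_t^T\|\zeta_s\|^2ds&=\|\phi+\phi^0\|^2+2\int_t^T\langle y_s,f_s+f^0_s\rangle ds .\label{eq:bw}
\end{align}

For a gauge of type I we have $\|\phi\|^2=q(\phi)/\kappa$ and
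$$2\langle y_s,f_s\rangle\le\frac2\kappa\|y_s\|^2+\frac12\big(Q(F_s,\theta_s)+\|y_s\|^2+\|\zeta_s\|^2\big).$$
So \eqref{eq:bw} and Gronwall's lemma give \eqref{eq:typeI}. Inserting the growth bound for $F$ in \eqref{eq:fw} and using Gronwall's lemma again, we get $N^2\le C(\cD+R^2)$.

For a gauge of type II we have $\kappa(\|b_s\|^2+\|\Sigma_s\|^2)\le Q(F_s,\theta_s)+\|x_s\|^2$. So \eqref{eq:fw} gives $\sup_t\|x_t\|^2\le C(\cD+R^2)$. Inserting the growth bounds for $f$ and $\phi$ in \eqref{eq:bw}, and using the inequalities of Young and Gronwall, we again get $N^2\le C(\cD+R^2)$.

For small $\varepsilon_0$, \eqref{eq:D} now yields $N\le CR$. Then $\|F\|_{\cH}\le CR$, and Doob's inequality and \eqref{eq:var} give $\|\theta\|_{\cB}\le CR$.
\end{proof}

\begin{lemma}\label{le:frozen}
Let $(F,\Phi)\in\cM$. For all $a\in\LL_0(\R^n)$, $F^0\in\cH(W)$ and $\phi^0\in\LL_T(\R^m)$, the equation
$$\left\{
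\begin{aligned}
dx&=(b(\theta)+b^0)dt+(\Sigma(\theta)+\Sigma^0)dM,&x_0&=a,\\
-dy&=(f(\theta)+f^0)dt-\zeta\,dM,&y_T&=\Phi(x_T)+\phi^0
\end{aligned}\right.$$
has a unique solution $\theta\in\cB$. If $\bar\theta$ is the solution for the data $(\bar a,\bar F^0,\bar\phi^0)$, then
\begin{align}
\|\theta-\bar\theta\|_{\cB}&\le C\big(\|a-\bar a\|+\|F^0-\bar F^0\|_{\cH}+\|\phi^0-\bar\phi^0\|\big),\label{eq:stab}\\
\|\theta\|_{\cB}&\le C\big(\|a\|+\|F(0)+F^0\|_{\cH}+\|\Phi(0)+\phi^0\|\big),\label{eq:bound}
\end{align}
where $C$ depends only on $\kappa,L,|G|,T$.
\end{lemma}

\begin{proof}
Lemma \ref{le:est}, applied to $\theta-\bar\theta$ with $\rho=0$ and $\rho_*=0$, gives \eqref{eq:stab} and hence uniqueness. Applied to $\theta$ with principal terms $F(\theta)-F(0)$ and $\Phi(x_T)-\Phi(0)$, it gives \eqref{eq:bound}.

For existence, consider $(\tau F,\tau\Phi)\in\cM$ for $\tau\in[0,1]$. For $\tau=0$, the process $x$ is explicit, $y_t=\E[\phi^0+\int_t^Tf^0_sds\,|\,\mathcal F_t]$, and $\zeta$ is given by martingale representation. Suppose that the equation is solvable for some $\tau$ and all data. Map $\theta\in\cB$ to the solution for this $\tau$ and the data $(a,\,F^0+\delta F(\theta),\,\phi^0+\delta\Phi(x_T))$. By \eqref{eq:stab}, this map is a contraction for $0\le\delta\le\delta_0$, where $\delta_0>0$ does not depend on $\tau$ or on the data. Its fixed point solves the equation for $\tau+\delta$. After finitely many steps we reach $\tau=1$.
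\end{proof}

\end{document}
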